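# A Sparsity Trichotomy in the Decomposition of Matrix Tri-Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse tri-factorisation $R\approx ASB^T$ can be sought by fitting the two row-sparse factors separately and the $k\times k$ core last. This loses nothing on exact data, and only a constant factor under the Frobenius loss. We ask what it loses under the entrywise $\ell_1$, $\ell_\infty$ and Hamming losses. If a matrix is close to a left-sparse factorisation and to a right-sparse one, must it be close to a sparse tri-factorisation? The answer depends on the row sparsity $s$ of the sparser factor. The worst-case growth of the error is $\Theta(1)$ for $s=1$ and $\Theta(\log k)$ for $s=2$. From $s=3$ onwards it is $\Theta(k)$ for the Hamming loss, and between the orders $\sqrt{k/\log k}$ and $\sqrt k$ for the other two. The upper bounds require no incoherence or randomness, and extend the known guarantees for co-clustering to overlapping real-valued factors. The lower bounds hold against every sparse tri-factorisation, including those that discard the separately fitted factors.

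## 1 Introduction

Relations between $n$ row objects and $m$ column objects are usually stored in a matrix $R\in\mathbb R^{n\times m}$. A tri-factorisation $R\approx ASB^T$ explains them through $k$ latent components on each side and a core $S$ of interactions. Requiring at most $s_A$ nonzero entries in each row of $A$, and at most $s_B$ in each row of $B$, ties every object to a few components. Co-clustering is the basic example with $s_A=s_B=1$.

Mu (2026) analyses this model by a decomposition strategy. One dictionary learning problem is solved for $A$, another for $B$, and the core is computed afterwards. That analysis concerns data satisfying $R=ASB^T$ exactly. On such data any two exact one-sided solutions can be combined, because $R=AD=D'B^T$ implies $R=A(A^\dagger D')B^T$.

Observed relations contain outliers, corrupted entries and rounding errors, for which the natural losses are $\ell_1$, Hamming and $\ell_\infty$. It is then unclear whether two good one-sided fits can be combined, or even whether a good tri-factorisation exists. For these losses, the question appears to have been studied only for co-clustering. Our contributions are as follows, with $s=\min(s_A,s_B)$.

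- **A guarantee for the decomposition strategy** (Theorem 9). Its main new case is $s=2$, where the error grows by a factor $O(\log k)$ for arbitrary real coefficients.
- **Lower bounds that establish a trichotomy** (Theorem 10). The growth is constant for $s=1$, logarithmic for $s=2$ and polynomial for $s\ge3$. The bounds match up to constants, except for a factor $\sqrt{\log k}$ under the $\ell_1$ and $\ell_\infty$ losses when $s\ge3$.
- **The same lower bounds for the approximation ratio** of the strategy (Theorem 11).
- **A bound independent of $k$** under the generative model of Mu (2026), given enough rows (Proposition 12).

## 2 Background and Related Work

### 2.1 Fitting the Two Sides Separately

Puolamäki et al. (2008) and Anagnostopoulos et al. (2008) showed that clustering rows and columns independently approximates co-clustering within a constant factor. The latter obtain the factor $3$ for entrywise $\ell_p$ losses. Jegelka et al. (2008) extended this to tensors and separable metrics. These results concern partitions, so $s_A=s_B=1$. For the Frobenius loss, orthogonal projection gives a constant factor for any factor matrices, as in the truncated multilinear SVD (De Lathauwer et al., 2000). Overlapping co-clustering has been studied algorithmically (Whang and Dhillon, 2020), but we know of no corresponding result for robust losses.

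### 2.2 Tensor Product Codes

For fixed $A$ and $B$ and the Hamming loss, our question is the robust testability of a tensor product code (Ben-Sasson and Sudan, 2006). Robustness can fail (Valiant, 2005). It holds for suitable expander codes and random codes (Dinur et al., 2006; Kalachev and Panteleev, 2022; Chattopadhyay et al., 2026). Those positive results concern codes of large distance, whereas a full-rank $s$-sparse factor generates a code of relative distance at most $s/k$. We borrow from Kalachev and Panteleev the use of the identity matrix as an obstruction for a code paired with its dual.

### 2.3 Projections and Identifiability

For incidence matrices of graphs, projections of small norm correspond to oblivious routings (see Kelner et al., 2014). Tree embeddings give logarithmic bounds in that case (Fakcharoenphol et al., 2004; Räcke, 2008; Englert and Räcke, 2009). A general 2-sparse matrix carries multiplicative gains on its edges, and the cancellation along tree paths used in these arguments fails. Lemma 5 handles arbitrary gains.

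Diamond graphs are standard obstructions to tree embeddings (Gupta et al., 2004), and their cycle spaces have logarithmic projection constants in $\ell_1$ (Dilworth et al., 2020). We give a direct argument that also bounds the number of nonzero entries of a projection. Our Hadamard example goes back to Sobczyk (1941). Lemma 8 adapts the pigeonhole argument for dictionary uniqueness (Aharon et al., 2006; Hillar and Sommer, 2015; Garfinkle and Hillar, 2019).

## 3 Problem Description

### 3.1 Notations

Row $i$ of a matrix $Z$ is $Z^{(i)}$, its column space is $\mathrm{col}(Z)$, and its pseudo-inverse is $Z^\dagger$. A matrix is *$s$-sparse* if each row has at most $s$ nonzero entries.

Throughout, $k\ge2$ and $p\in\{0\}\cup[1,\infty]$. For $p\ge1$, $\|Z\|_p$ is the **entrywise** $\ell_p$ norm, $p'$ is the conjugate exponent, and $\theta_p=|1/2-1/p|$. The Hamming loss $\|Z\|_0$ counts nonzero entries, and $\theta_0=1$.

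To treat these losses together, $|t|_\circ$ denotes either the ordinary absolute value or the *trivial* one, which equals $1$ for $t\neq0$ and $0$ for $t=0$. Both are multiplicative and subadditive.

For subspaces $U$ and $V$, the space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$. A *projection onto $U$* is a matrix with columns in $U$ that fixes $U$ pointwise. It need not be orthogonal. The letters $c$, $C$ and $C_0$ denote positive universal constants.

### 3.2 The Decomposition Gap

For $A\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{m\times k}$, define

$$\mathrm{err}(A,\cdot)=\min_D\|R-AD\|_p,\qquad \mathrm{err}(\cdot,B)=\min_{D'}\|R-D'B^T\|_p,$$

$$\mathrm{err}(A,B)=\min_S\|R-ASB^T\|_p.$$

Let $\mathrm{OPT}_A$, $\mathrm{OPT}_B$ and $\mathrm{OPT}$ be their respective infima over $s_A$-sparse $A$ and $s_B$-sparse $B$.

**Definition 1 (Decomposition Gap).** The gap $\Gamma_p(k,s_A,s_B)$ is the least constant $\Gamma$ such that
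$$\mathrm{OPT}\le\Gamma\,(\mathrm{OPT}_A+\mathrm{OPT}_B)$$
for every real matrix $R$ of every size.

Since $\mathrm{OPT}\ge\max(\mathrm{OPT}_A,\mathrm{OPT}_B)$, the gap is at least $1/2$.

## 4 A Projection Strategy for Gap Analysis

Let $X=AD$ and $X'=D'B^T$ be one-sided fits, and let $P$ be a projection onto $\mathrm{col}(A)$. Then $PX'$ has the form $ASB^T$, and

$$R-PX'=(R-X)+P(X-X').\tag{1}$$

Upper bounds therefore follow from projections that do not amplify the disagreement $X-X'$. For lower bounds we need subspaces on which amplification is unavoidable.

**Definition 2 (Hard Subspace).** A subspace $U\subseteq\mathbb R^N$ is *$\rho$-hard for $p$* if there are distinct $N\times N$ matrices $X$, with columns in $U$, and $X'$, with rows in $U^\perp$, such that
$$\|X-Z\|_p\ge\rho\|X-X'\|_p\quad\text{for all }Z\in U\otimes U^\perp.$$

We describe these subspaces by sparse matrices, allowing auxiliary variables.

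**Definition 3 (Sparse Presentation).** An *$s$-sparse presentation of size $q$* of $U$ is a pair of $s$-sparse matrices $G,H$ with $U=\{Gx:x\in\mathbb R^q,\ Hx=0\}$.

Hardness rules out only one choice of $(A,B)$. To rule out all choices, we add rows that make the factors identifiable.

**Definition 4 (Anchored Matrix).** A matrix with $q>s$ columns is *$s$-anchored* if every row has exactly $s$ nonzero entries and, for each $s$-subset $T$ of the columns, it contains $s\binom ks$ rows with support $T$, any $s$ of which are linearly independent.

Such rows can be taken from a Vandermonde matrix with distinct positive nodes. An anchored matrix has full column rank.

## 5 Tri-factorisation Algorithmic Framework

**Algorithm 1 (Decomposed Tri-factorisation, with accuracy $\alpha\ge1$).**

1. Find an $s_A$-sparse $A$ with $\mathrm{err}(A,\cdot)\le\alpha\,\mathrm{OPT}_A$.
2. Find an $s_B$-sparse $B$ with $\mathrm{err}(\cdot,B)\le\alpha\,\mathrm{OPT}_B$.
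3. Return $A$, $B$ and a core $S$ minimising $\|R-ASB^T\|_p$.

As in the co-clustering literature, the solvers are black boxes. Step 3 is a linear program for $p\in\{1,\infty\}$. For $p=2$ it is solved by the pseudo-inverse formula of Mu (2026). That work first multiplies the data by singular vector matrices. We omit this step because it does not preserve entrywise losses.

## 6 Properties of Problem Matrices

The results of this section are proved in Appendix B.

### 6.1 Sparse Coefficient Matrices

**Lemma 5 (Projections with Cheap Rows).** Let $A\in\mathbb R^{n\times k}$ and $\ell\in(0,\infty)^n$. For a row vector $y$, put $\mathrm{cost}(y)=\sum_j|y_j|_\circ\ell_j$. There is a random projection $P$ onto $\mathrm{col}(A)$, taking finitely many values, with
$$\mathbb E\,\mathrm{cost}(P^{(i)})\le\lambda\ell_i\quad\text{for every }i,$$
in each of the following cases:

- (a) $A$ is 1-sparse and $\lambda=1$;
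- (b) $A$ is 2-sparse and $\lambda=C_0\log k$;
- (c) $A$ is arbitrary, $|\cdot|_\circ$ is trivial, and $\lambda=k$.

**Corollary 6 (Projection Constant).** For every 2-sparse $A\in\mathbb R^{n\times k}$ and every $p\in[1,\infty]$, some projection onto $\mathrm{col}(A)$ has an entrywise absolute value whose $\ell_p$ operator norm is $O(\log k)$.

This extends the oblivious routing bound of Englert and Räcke (2009) to networks with arbitrary real gains.

### 6.2 Hard Subspaces

**Lemma 7 (Sparse Hard Subspaces).** For every sufficiently large $q$, and in each case below, there are $N\le q$ and a subspace $U\subseteq\mathbb R^N$ that is $\rho$-hard for $p$, such that $U$ and $U^\perp$ have $s$-sparse presentations of size $q$:

- (a) $s=2$, $p\in\{0,1,\infty\}$ and $\rho=c\log q$;
- (b) $s=3$, $p\in[1,\infty]$ and $\rho=c(q/\log q)^{\theta_p}$;
- (c) $s=3$, $p=0$ and $\rho=cq$.

### 6.3 Anchored Matrices

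**Lemma 8 (Stable Block Structure).** Let $F_1$ and $F_2$ be $s$-anchored, with $q_1$ and $q_2$ columns, where $q_1+q_2=k$. Suppose $A_rD_r\to\mathrm{diag}(F_1,F_2)$, where each $A_r$ is $s$-sparse and $D_r\in\mathbb R^{k\times k}$. Then, along a subsequence, the rows of $A_r$ corresponding to $F_1$ are supported on $q_1$ columns.

## 7 Main Results

Throughout this section, $s=\min(s_A,s_B)$.

### 7.1 Guarantee for the Decomposition

**Theorem 9 (Decomposition Guarantee).** Let $\lambda=1$ if $s=1$, let $\lambda=\min(C_0\log k,\,k^{\theta_p})$ if $s=2$, and let $\lambda=k^{\theta_p}$ otherwise. If $s_A\le s_B$, then for every $R$, every $s_A$-sparse $A$ and every $B$,
$$\mathrm{err}(A,B)\le(1+\lambda)\,\mathrm{err}(A,\cdot)+\lambda\,\mathrm{err}(\cdot,B).$$
The symmetric bound holds if $s_B\le s_A$. Hence $\Gamma_p\le1+\lambda$, and Algorithm 1 has error at most $(1+2\lambda)\alpha\,\mathrm{OPT}$.

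**Proof Sketch:** We apply Lemma 5 in Eq. (1), taking $\ell$ to be the row losses of $X-X'$. For $p\ge1$, the bound $k^{\theta_p}$ uses classical projection constants instead. Appendix C gives the proof.

**Remarks:** The case $s=1$ recovers the factor $3$ known for co-clustering. The proof for $p=0$ works over any field. Thus a code $\mathrm{col}(A)$ with $A$ 2-sparse has an $\Omega(1/\log k)$-robust tensor product with every linear code.

### 7.2 The Sparsity Trichotomy

**Theorem 10 (Order of the Gap).** Suppose $1\le s_A,s_B\le k/4$. Up to universal constant factors, $\Gamma_p(k,s_A,s_B)$ is as follows.

| Loss | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|
| Hamming | $1$ | $\log k$ | $k$ |
| $\ell_1$ and $\ell_\infty$ | $1$ | $\log k$ | between $\sqrt{k/\log k}$ and $\sqrt k$ |
| Frobenius | $1$ | $1$ | $1$ |

More generally, for $s\ge3$ and every $p\in[1,\infty]$,
$$c\,(k/\log k)^{\theta_p}\le\Gamma_p(k,s_A,s_B)\le1+k^{\theta_p}.$$

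**Proof Sketch:** We place a hard instance from Lemma 7 in one corner of $R$ and border it with heavily weighted anchored blocks. By Lemma 8, any sparse tri-factorisation that fits the border must, in the limit, use $U\otimes U^\perp$ in the corner. Appendix D gives the proof.

**Remarks:** The constructed matrices have $\mathrm{OPT}_A=0$, so the gap occurs even when one side is fitted exactly. Some upper restriction on the sparsities is necessary, since $s_B=k$ gives $\mathrm{OPT}=\mathrm{OPT}_A$.

We do not close the factor $\sqrt{\log k}$ in the table. It comes only from the size of the fast Walsh–Hadamard transform, and would vanish if that transform had linear circuits of linear size. Proving $\Gamma_1(k,3,3)=o(\sqrt k)$ would therefore give a superlinear lower bound for such circuits, which is a long-standing open problem.

### 7.3 Approximation Ratio

A large gap shows that the one-sided errors can underestimate $\mathrm{OPT}$. Algorithm 1 can also miss $\mathrm{OPT}$ by the same order.

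**Theorem 11 (Lower Bound on the Ratio).** Let $p\in\{0,1,\infty\}$, $2\le s_A,s_B\le k/4$ and $\alpha>1$. Let $g$ be the lower bound in the corresponding cell of Theorem 10. There are a matrix $R$ and valid outputs $A,B$ of Steps 1 and 2 with
$$\mathrm{err}(A,B)\ge c_\alpha\, g\,\mathrm{OPT}>0,$$
where $c_\alpha>0$ depends only on $\alpha$.

The proof is in Appendix E.

### 7.4 Random Coefficients

**Proposition 12 (Generative Model).** Let the rows of $A$ have independent uniform supports of size $s_A$. Let the nonzero entries be independent of each other and of the supports, with mean zero, variance $\sigma^2$ and magnitude at most $M_{\max}$. Suppose $n\ge C(M_{\max}/\sigma)^2k^2\log k$. With probability at least $1-1/k$, the inequality of Theorem 9 holds with $\lambda=4s_AM_{\max}^2/\sigma^2$, simultaneously for all $R$, $B$ and $p\in[1,\infty]$.

The proof is in Appendix F.

## 8 Conclusion and Future Works

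Sparsity determines how well the two sides of a tri-factorisation can be fitted separately under robust losses. One nonzero entry per row on either side limits the loss to a constant factor, and two limit it to a logarithmic factor. Three already permit a polynomial factor.

Besides the factor $\sqrt{\log k}$, two questions remain. One is whether Theorem 11 holds for exactly optimal one-sided solutions under the $\ell_1$ and Hamming losses. The other is whether Proposition 12 has an analogue for two independent random factors with only $O(k\log k)$ rows.

## Appendix A. Used Existing Results

**Theorem 13 (Fakcharoenphol et al., 2004).** For every metric $d$ on $N\ge2$ points, there is a random ultrametric $\delta\ge d$ with $\mathbb E\,\delta(u,v)\le C\log N\cdot d(u,v)$ for all $u,v$.

**Theorem 14 (Kadec and Snobar, 1971; Lewis, 1978).** For $p\in[1,\infty]$, every subspace of $\ell_p^n$ of dimension at most $k$ is the range of a projection of operator norm at most $k^{\theta_p}$.

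**Theorem 15 (Gallager, 1963).** For every sufficiently large $N$ divisible by $6$, there is a binary $(N/2)\times N$ matrix, with six ones per row and three per column, in which every set of at most $cN$ columns is linearly independent over $\mathbb F_2$.

We also use Bernstein's inequality and the minimax theorem for a continuous convex–concave function on convex sets, one of which is compact.

## Appendix B. Proofs of Key Matrix Properties

### B.1 Proof of Lemma 5

#### B.1.1 A Supporting Lemma

**Lemma 16 (Rooted Tree Embedding).** Let $d$ be a metric on $\{0,1,\dots,k\}$. There is a random tree $T$ on these points, with edge lengths given by $d$, whose path metric satisfies
$$d_T(u,0)\le8d(u,0)\ \text{ always},\qquad\mathbb E\,d_T(u,v)\le\gamma\, d(u,v),$$
where $\gamma=C\log(k+1)$.

*Proof.* Draw $\delta$ from Theorem 13. Order the points by $d(\cdot,0)$, breaking ties in a fixed way. For $j\in\mathbb Z$, let $w$ be the first point in the closed $\delta$-ball of radius $2^j$ about $u$. Set $w_j(u)=w$ if $d(w,0)>2^j$, and $w_j(u)=0$ otherwise.

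We have $w_j(u)=u$ for very negative $j$, and $w_j(u)=0$ when $2^j\ge d(u,0)$. Once the sequence reaches $0$, it stays there. Balls of a given radius in an ultrametric form a partition. Hence, if $w_j(u)=w\ne0$, then $w_i(w)=w$ for $i\le j$ and $w_i(w)=w_i(u)$ for $i\ge j$.

Define the parent of $u\neq0$ as the first term of its sequence that differs from $u$. Parents precede their children in the order, so this defines a tree rooted at $0$. By the previous paragraph, the distinct terms of $(w_j(u))_j$ form the path from $u$ to $0$.

A $\delta$-ball of radius $2^j$ has $d$-diameter at most $2^j$, and a jump from its first point to $0$ adds at most $2^j$. Thus $d(w_{j-1}(u),w_j(u))\le2^{j+1}$. Summing gives
$$d_T(u,w_j(u))\le2^{j+2}.$$
The least $j$ with $2^j\ge d(u,0)$ gives the first claim. For $u\ne v$, the least $j$ with $2^j\ge\delta(u,v)$ has $w_j(u)=w_j(v)$. So $d_T(u,v)\le16\,\delta(u,v)$, which gives the second. ∎

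#### B.1.2 Main Proof

Deleting dependent columns preserves sparsity and the column space. We may therefore assume that $A$ is nonzero and has full column rank, and we still write $k$ for its number of columns.

**(a)** For each column $u$, choose a row $j$ minimising $\ell_j/|A_{ju}|_\circ$ among those with $A_{ju}\neq0$. If $A_{iu}\ne0$, let $P^{(i)}$ have the single nonzero entry $A_{iu}/A_{ju}$ in position $j$. Zero rows of $A$ give zero rows of $P$. Then $P$ is a projection onto $\mathrm{col}(A)$, and $\mathrm{cost}(P^{(i)})\le\ell_i$.

**(c)** Choose a basis of rows greedily, in increasing order of $\ell$. Let $P^{(i)}$ express $A^{(i)}$ in this basis. This defines a projection onto $\mathrm{col}(A)$. Row $i$ uses at most $k$ basis rows $j$, each with $\ell_j\le\ell_i$.

**(b)** *Step 1: a metric on the columns.* For a row vector $\xi\in\mathbb R^k$, let
$$\nu(\xi)=\min\{\mathrm{cost}(y):yA=\xi\}.$$
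The function $\nu$ is subadditive and positive away from zero. It satisfies $\nu(t\xi)=|t|_\circ\nu(\xi)$ and $\nu(A^{(i)})\le\ell_i$.

Let $e_1,\dots,e_k$ be the unit row vectors, and let $e_0=0$. For the ordinary absolute value, rescale the columns of $A$ so that $\nu(e_u)=1$ for all $u\ge1$. In both cases define
$$d(u,v)=\min_{|t|_\circ=1}\nu(e_u-te_v),\qquad u,v\in\{0,\dots,k\}.$$
The admissible $t$ form a multiplicative group, so $d$ is a metric. Also $d(u,0)=\nu(e_u)$.

Suppose $A^{(i)}=ae_u+be_v$, with distinct $u,v\ge1$ and $|a|\ge|b|>0$. We claim that
$$|a|_\circ\, d(u,v)\le2\ell_i.\tag{2}$$
For the trivial absolute value, take $t=-b/a$. For the ordinary one, the reverse triangle inequality gives $|a|-|b|\le\nu(A^{(i)})\le\ell_i$. Replacing $b$ by $\mathrm{sign}(b)|a|$ thus increases $\nu(A^{(i)})$ by at most $\ell_i$, which proves (2).

*Step 2: the projection.* Draw $T$ from Lemma 16. If $u$ has parent $w$, choose $t_u$ and $y_u$ with
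$$|t_u|_\circ=1,\qquad y_uA=e_u-t_ue_w,\qquad\mathrm{cost}(y_u)=d(u,w).$$
Set $L^{(0)}=0$ and $L^{(u)}=y_u+t_uL^{(w)}$. By induction, $L^{(u)}A=e_u$. The matrix $L$ with rows $L^{(1)},\dots,L^{(k)}$ is therefore a left inverse of $A$, and $P=AL$ is a projection onto $\mathrm{col}(A)$.

For any ancestor $w$ of $u$, unrolling the recursion gives
$$L^{(u)}=z+tL^{(w)},\qquad|t|_\circ=1,\qquad\mathrm{cost}(z)\le d_T(u,w).\tag{3}$$
Taking $w=0$ and using the root bound of Lemma 16, we obtain
$$\mathrm{cost}(\tau L^{(u)})\le8\,\nu(\tau e_u)\quad\text{for all }\tau\in\mathbb R.\tag{4}$$

*Step 3: the row costs.* If $A^{(i)}$ has at most one nonzero entry, (4) gives $\mathrm{cost}(P^{(i)})\le8\ell_i$.

Otherwise write $A^{(i)}=ae_u+be_v$ as in Step 1, and let $w$ be the lowest common ancestor of $u$ and $v$. By (3),
$$P^{(i)}=z+\tau L^{(w)},\qquad\mathrm{cost}(z)\le|a|_\circ d_T(u,v),$$
for some vector $z$ and scalar $\tau$. Because of the gains, $\tau$ need not vanish. However, multiplying by $A$ gives $\tau e_w=A^{(i)}-zA$, so $\nu(\tau e_w)\le\ell_i+\mathrm{cost}(z)$. By (4),
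$$\mathrm{cost}(P^{(i)})\le8\ell_i+9|a|_\circ d_T(u,v).$$
Lemma 16 and (2) bound the expectation by $(8+18\gamma)\ell_i$. ∎

### B.2 Proof of Corollary 6

Use the ordinary absolute value. For any $\ell$, the mean of the random projection in Lemma 5(b) is a projection $P$ with $\sum_j|P_{ij}|\ell_j\le\lambda\ell_i$. Taking $\ell=\mathbf 1$ settles $p=\infty$.

For $p<\infty$ and probability vectors $\xi,\eta$, consider
$$\Phi(P;\xi,\eta)=\sum_{i,j}\xi_i^{1/p'}|P_{ij}|\,\eta_j^{1/p},$$
where $\xi_i^0=1$. This is convex in $P$ and jointly concave in $(\xi,\eta)$. Its maximum over $(\xi,\eta)$ is the operator norm to be bounded. For fixed $(\xi,\eta)$, take $\ell_j=\eta_j^{1/p}+\varepsilon$ and let $\varepsilon\to0$. Hölder's inequality gives $\inf_P\Phi\le\lambda$. The minimax theorem completes the proof. ∎

### B.3 Proof of Lemma 7

#### B.3.1 A Supporting Lemma

**Lemma 17 (From Projections to Hardness).** Let $\rho>0$, and suppose every projection $P$ onto $U$ satisfies $\|P\|_p\ge\rho\|I\|_p$. Then $U$ is $\rho$-hard for $p$. If $p\ge1$, it is also $\rho$-hard for $p'$.

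*Proof.* Let $\Pi$ be the orthogonal projection onto $U$. The projections onto $U$ are exactly the matrices $\Pi-Z$ with $Z\in U\otimes U^\perp$. So $X=\Pi$ and $X'=\Pi-I$ prove the first claim.

For $p\ge1$, norm duality gives a matrix $Y$ with
$$\|Y\|_{p'}=1,\qquad\mathrm{tr}(Y\Pi)\ge\rho\|I\|_p,\qquad\mathrm{tr}(YZ)=0\ \text{ for }Z\in U\otimes U^\perp.$$
The last condition says that $YU\subseteq U$. Hence $X=Y\Pi$ has columns in $U$, while $X'=Y(\Pi-I)$ has rows in $U^\perp$, and $\|X-X'\|_{p'}=1$. Every $Z\in U\otimes U^\perp$ has trace zero, so
$$\|X-Z\|_{p'}\|I\|_p\ge\mathrm{tr}(X-Z)\ge\rho\|I\|_p.\qquad∎$$

#### B.3.2 Main Proof

In each case we take the largest admissible $N\le q$ whose presentations have size at most $q$, and add unused variables to reach size $q$.

**(a)** Let $\mathcal D_0$ be one directed edge. Form the diamond graph $\mathcal D_j$ from two parallel branches, each consisting of two copies of $\mathcal D_{j-1}$ in series. By induction, the edges of $\mathcal D_j$ split into $2^j$ source–sink paths. They also split, by distance from the source, into $2^j$ cuts that we call layers. Each such path meets each layer once.

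Let $h\ge1$ and $N=4^h$. Let $U\subseteq\mathbb R^N$ be the space of potential differences on the edges of $\mathcal D_h$, so that $U^\perp$ is the space of circulations. The first is the column space of the edge–vertex incidence matrix. By planarity, the second is the column space of the edge–face incidence matrix. Both matrices are 2-sparse and have at most $N$ columns.

Let $P$ be a projection onto $U$. Its columns are potential differences, and the rows of $Q=I-P$ are circulations. We show, for both absolute values, that
$$\sum_{e,f}|P_{ef}|_\circ\ge hN/4.\tag{5}$$

Fix one of the copies of $\mathcal D_j$ in the construction, where $1\le j\le h$. Let its branches be $K$ and $K'$, let $K_1$ and $K_2$ be the two halves of $K$, and put $r=2^{j-1}$. Each branch splits into $r$ paths and into $2r$ layers. For a path $\pi$ and a layer $\chi$ of $K$, set
$$x_f=\sum_{e\in\pi}P_{ef},\qquad y_e=\sum_{f\in\chi}Q_{ef}.$$
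The value $x_f$ is the same for every path of $K$ or $K'$, since these paths share their endpoints. The value $y_e$ is the same for every layer of $K$, since $K$ meets the rest of the graph only at its endpoints.

From $P+Q=I$ and $|\pi\cap\chi|=1$ we get
$$1=\sum_{f\in\chi}x_f+\sum_{e\in\pi}y_e.$$
Take absolute values and sum over the $2r^2$ pairs $(\pi,\chi)$:
$$2r^2\le r\sum_{f\in K}|x_f|_\circ+2r\sum_{e\in K}|y_e|_\circ.$$

Summing over the $r$ paths of $K'$ shows that the block of $P$ indexed by $K'\times K$ has mass at least $r\sum_{f\in K}|x_f|_\circ$. For each $e\in K$, sum over the $r$ layers of the half not containing $e$, where $Q_{ef}=-P_{ef}$. This shows that the blocks $K_1\times K_2$ and $K_2\times K_1$ together have mass at least $r\sum_{e\in K}|y_e|_\circ$. The three blocks thus have total mass at least $r^2=4^{j-1}$.

An entry $(e,f)$ is counted only for the smallest copy containing both edges. There are $4^{h-j}$ copies of $\mathcal D_j$, so summing over all copies and all $j$ proves (5). By Lemma 17, $U$ is $(h/4)$-hard for $p=0,1,\infty$.

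**(b)** Let $N=2^h$, and let $W$ be the symmetric orthogonal Walsh–Hadamard matrix, with entries $\pm N^{-1/2}$. Put $U=\ker(W-I)$. Then $U^\perp=\ker(W+I)$, and both have dimension $N/2$.

Introduce one variable for each node of the fast transform. Each node is a linear combination of two earlier nodes, so both spaces have 3-sparse presentations of size $N(h+1)$.

Every projection $P$ onto $U$ satisfies $WP=P$. For $1\le p\le2$, Hölder's inequality gives
$$N/2=\mathrm{tr}(WP)\le N^{2/p'-1/2}\|P\|_p.$$
This is $\|P\|_p\ge\frac12N^{\theta_p}\|I\|_p$. Lemma 17 now covers every $p\in[1,\infty]$.

**(c)** Let $H$ be the matrix of Theorem 15, regarded as real, and put $U=\ker H$. Independence over $\mathbb F_2$ implies independence over $\mathbb R$. So every nonzero vector of $U$ has more than $cN$ nonzero entries.

A projection onto $U$ has at least $\dim U\ge N/2$ nonzero columns. Hence $\|P\|_0\ge(cN/2)\|I\|_0$, and Lemma 17 applies. The space $U^\perp=\mathrm{col}(H^T)$ is already presented by a 3-sparse matrix. Introducing variables for the partial sums in each row of $H$ gives a 3-sparse presentation of $U$ of size $O(N)$. ∎

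### B.4 Proof of Lemma 8

The limit has rank $k$, so $D_r$ is invertible for large $r$. Rescale its rows to unit Euclidean length, absorbing the scales into $A_r$. Pass to a subsequence along which $D_r\to D$ and the support of $A_r$ is constant. Assign to each row of $A_r$ an $s$-set containing its support.

Let $T$ be an $s$-subset of either column block. By the pigeonhole principle, $s$ independent rows of $\mathrm{diag}(F_1,F_2)$ with support $T$ are assigned the same set, which we call $\phi(T)$. For large $r$, the corresponding rows of $A_rD_r$ are a basis of
$$\mathrm{span}\{D_r^{(j)}:j\in\phi(T)\}.$$
This span therefore converges to the coordinate subspace on $T$. Consequently $\phi$ is injective, and $\mathrm{supp}(D^{(j)})\subseteq T$ for all $j\in\phi(T)$.

For $b=1,2$, let $J_b$ be the union of the sets $\phi(T)$ over block $b$. The rows of $D$ are nonzero, so $J_1$ and $J_2$ are disjoint. Injectivity gives $|J_b|\ge q_b$. As $q_1+q_2=k$, equality holds, and $\phi$ maps the $s$-subsets of block $b$ bijectively onto those of $J_b$.

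For $j\in J_b$, the support of $D^{(j)}$ thus lies in $\binom{q_b-1}{s-1}$ different sets $T$. Since $s<q_b$, it is a single element $\sigma(j)$, and
$$j\in\phi(T)\iff\sigma(j)\in T.$$
Any two elements of $J_b$ are separated by an $s$-subset, so $\sigma$ is injective.

Hence $D$ is a signed permutation matrix, and $A_r\to\mathrm{diag}(F_1,F_2)D^{-1}$. Each row of this limit has exactly $s$ nonzero entries. For large $r$, the $s$-sparse matrix $A_r$ must have the same support as its limit. ∎

## Appendix C. Proof of Theorem 9

By transposition, assume $s_A\le s_B$. Choose optimal one-sided fits $X$ and $X'$, and put $\Delta=X-X'$. Then
$$\|\Delta\|_p\le\mathrm{err}(A,\cdot)+\mathrm{err}(\cdot,B).$$
By Eq. (1), it suffices to show $\inf_P\|P\Delta\|_p\le\lambda\|\Delta\|_p$, where $P$ ranges over projections onto $\mathrm{col}(A)$.

For $p\ge1$ and $\lambda=k^{\theta_p}$, apply the projection of Theorem 14 to each column of $\Delta$.

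In the remaining cases, use Lemma 5 with $\ell_j=\|\Delta^{(j)}\|_p+\varepsilon$, taking the trivial absolute value exactly when $p=0$. The triangle inequality gives
$$\|(P\Delta)^{(i)}\|_p\le\mathrm{cost}(P^{(i)}).$$
If $p\ge1$, the projection $\mathbb EP$ has row costs at most $\lambda\ell_i$ by convexity, so $\|(\mathbb EP)\Delta\|_p\le\lambda\|\ell\|_p$. If $p=0$, some outcome satisfies $\|P\Delta\|_0\le\lambda\sum_i\ell_i$. Letting $\varepsilon\to0$ proves the inequality.

Taking infima over $A$ and $B$ bounds the gap. The bound for Algorithm 1 follows from $\mathrm{OPT}_A,\mathrm{OPT}_B\le\mathrm{OPT}$. ∎

## Appendix D. Proof of Theorem 10

### D.1 Supporting Lemmas

Give row $i$ a positive integer weight $u_i$, and column $j$ a positive integer weight $v_j$. The *weighted loss* of $Z$ is $\|\mathrm{diag}(u)Z\,\mathrm{diag}(v)\|_p$ for $p\ge1$, and $\sum_{Z_{ij}\ne0}u_iv_j$ for $p=0$.

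**Lemma 18 (Removing Weights).** Every weighted instance $(R,A,B)$ can be turned into an unweighted one with the same $k$, the same sparsities, and the same values of the three errors and the three optima of Section 3.2.

*Proof.* For $p\ge1$, scale the rows and columns of $R$, and the rows of $A$ and $B$, by their weights.

For $p=0$, repeat them according to their weights. A weighted solution lifts by repetition, with the same loss. Conversely, restrict an unweighted solution to one independent, uniformly chosen copy of each row and column. This preserves the form of the factorisation, and its expected weighted loss equals the unweighted loss. ∎

**Lemma 19 (From Hardness to the Gap).** Let $U$ be $\rho$-hard for $p$. Suppose $U$ has an $s_A$-sparse presentation and $U^\perp$ has an $s_B$-sparse presentation, both of size $q\ge1$. If $q+\max(s_A,s_B)\le k/2$, then $\Gamma_p(k,s_A,s_B)\ge\rho$.

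*Proof.* Let $X,X'$ be as in Definition 2, and put $q_1=\lfloor k/2\rfloor$ and $q_2=\lceil k/2\rceil$.

*Step 1: construction.* Add $s_A$ variables to the presentation $(G,H)$ of $U$. Force them to vanish by $s_A$ new constraints, given by an invertible matrix with no zero entries. Use these variables to pad every row to exactly $s_A$ nonzero entries, and add unused variables until there are $q_1$ in total.

Stack $G$, $H$ and enough further rows to obtain an $s_A$-anchored matrix $F$. Call these three groups the *data*, *constraint* and *anchor* rows. Then $U$ is exactly the set of data parts of those vectors in $\mathrm{col}(F)$ that vanish on the constraint rows.

In the same way, build from $U^\perp$ an $s_B$-anchored matrix $F'$ with $q_2$ columns. Let $K$ be any $s_A$-anchored matrix with $q_2$ columns, and $K'$ any $s_B$-anchored matrix with $q_1$ columns.

Extend $X$ and $X'$ to matrices $\hat X$ and $\hat X'$, with rows indexed by the rows of $F$ and columns indexed by the rows of $F'$, so that:

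- $\hat X$ has columns in $\mathrm{col}(F)$, and vanishes on the constraint rows and outside the data columns;
- $\hat X'$ has rows in $\mathrm{col}(F')$, and vanishes on the constraint columns and outside the data rows.

Define
$$R=\begin{pmatrix}\hat X&FK'^T\\KF'^T&0\end{pmatrix}.$$
In the first block row and block column, give anchors weight $1$, data weight $t$, and constraints weight $M$. Give every row and column of the second block weight $M$.

*Step 2: one-sided errors.* The columns of $R$ lie in the column space of $\mathrm{diag}(F,K)$, so $\mathrm{OPT}_A=0$. After replacing $\hat X$ by $\hat X'$, the rows lie in the column space of $\mathrm{diag}(F',K')$.

The difference $\hat X-\hat X'$ equals $X-X'$ on the data block. Its other nonzero entries pair a data index with an anchor index. Therefore
$$\mathrm{OPT}_B\le t^2\|X-X'\|_p+\kappa t,\tag{6}$$
where $\kappa$ does not depend on $t$ or $M$.

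*Step 3: two-sided error.* Fix $t$. Suppose that, along a sequence $M\to\infty$, there are sparse tri-factorisations $Z=ASB^T$ with weighted error at most a fixed number $\omega$. We show that
$$\omega\ge\rho t^2\|X-X'\|_p.\tag{7}$$

Partition $Z$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ like $R$. For $p\ge1$, the weights give
$$Z_{11}=O(1),\qquad Z_{22}=O(M^{-2}),$$
$$Z_{12}=FK'^T+O(M^{-1}),\qquad Z_{21}=KF'^T+O(M^{-1}).$$
The constraint rows and constraint columns of $Z_{11}$ are also $O(M^{-1})$.

For $p=0$, once $M>\omega$, the matrix $Z$ agrees with $R$ on every row and column of weight $M$. Its error then does not depend on $M$. We use this one $Z$ for all larger $M$, and the same estimates hold.

In either case, pass to a subsequence with $Z_{11}\to Z^*$. The limit vanishes on the constraint rows and columns, and its data block has weighted error at most $\omega$.

Since $F'$ and $K'$ have full column rank,
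$$\begin{pmatrix}I&0\\0&MI\end{pmatrix}Z\begin{pmatrix}0&M^{-1}(F'^T)^\dagger\\(K'^T)^\dagger&0\end{pmatrix}
=\begin{pmatrix}Z_{12}(K'^T)^\dagger&M^{-1}Z_{11}(F'^T)^\dagger\\MZ_{22}(K'^T)^\dagger&Z_{21}(F'^T)^\dagger\end{pmatrix}
\longrightarrow\begin{pmatrix}F&0\\0&K\end{pmatrix}.$$
The left side is a row-rescaled copy of $A$ times a $k\times k$ matrix. By Lemma 8, along a subsequence the upper rows of $A$ use only $q_1$ columns. Hence $(Z_{11}\ \ Z_{12})$ has rank at most $q_1$.

The matrix $F_M=Z_{12}(K'^T)^\dagger$ tends to $F$, so it eventually has rank $q_1$. Its columns then span the column space of $(Z_{11}\ \ Z_{12})$, which gives $Z_{11}=F_MF_M^\dagger Z_{11}$. In the limit, the columns of $Z^*$ lie in $\mathrm{col}(F)$. The transposed argument shows that its rows lie in $\mathrm{col}(F')$.

As $Z^*$ vanishes on the constraints, its data block lies in $U\otimes U^\perp$. Hardness now gives (7).

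*Step 4: conclusion.* By (7), $\liminf_{M\to\infty}\mathrm{OPT}\ge\rho t^2\|X-X'\|_p$. Together with (6) and Lemma 18, this gives
$$\Gamma_p\cdot\big(t^2\|X-X'\|_p+\kappa t\big)\ge\rho t^2\|X-X'\|_p.$$
Let $t\to\infty$. ∎

### D.2 Main Proof

The upper bounds follow from Theorem 9. The bound $\Gamma_p\ge1/2$ covers the constant cells and all bounded values of $k$. For the remaining cases, apply Lemma 19 to the subspaces of Lemma 7 with $q=\lfloor k/4\rfloor$. ∎

## Appendix E. Proof of Theorem 11

For bounded $k$, take any $R$ of rank greater than $k$ and use $\mathrm{err}(A,B)\ge\mathrm{OPT}>0$. For large $k$, take $U,X,X'$ from Lemma 7 with $q=k$. Let $(G,H)$ and $(G',H')$ be the presentations of $U$ and $U^\perp$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)\le\alpha$.

We first find a nonzero matrix $J$ with $\|J-Z\|_p\ge(1-\varepsilon)\|J\|_p$ whenever $\mathrm{rank}\,Z\le k$.

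- For $p\in\{0,1\}$, take $J=I_L$ with $L\ge k/\varepsilon$. Then $\|J-Z\|_0\ge\mathrm{rank}(J-Z)\ge L-k$. If $\Pi$ is the orthogonal projection onto $\ker Z$, then $\|J-Z\|_1\ge\mathrm{tr}((J-Z)\Pi)\ge L-k$.
- For $p=\infty$, let the rows of $J$ be all sign vectors of length $k+1$. Choose $x\neq0$ with $Zx=0$. A row of $J$ matching the signs of $x$ shows that $\|J-Z\|_\infty\ge1$.

Set
$$R=\mathrm{diag}(X,0,J),\qquad A=\begin{pmatrix}G\\H\\0\end{pmatrix},\qquad B=\begin{pmatrix}G'\\H'\\0\end{pmatrix}.$$
Give the constraint rows and columns weight $M$, and all other columns weight $1$. Choose one weight for the rows of $X$ and one for the rows of $J$ so that the weighted losses, written $\|\cdot\|$, satisfy
$$\varepsilon\|J\|/2\le\|X-X'\|\le\varepsilon\|J\|.$$

Both one-sided optima are at least $(1-\varepsilon)\|J\|$. The one-sided errors of $A$ and $B$ are at most $(1+\varepsilon)\|J\|$. So $A$ and $B$ are valid outputs of Steps 1 and 2.

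We can write $\mathrm{diag}(X,0,0)=AD$, where $D$ has at most $N\le k$ nonzero columns. This is a tri-factorisation with a 1-sparse right factor. Hence $0<\mathrm{OPT}\le\|J\|$.

Finally, consider matrices $ASB^T$ whose weighted errors stay bounded as $M\to\infty$. For $p=0$ they eventually vanish on the constraint rows and columns. For $p\ge1$ they have a limit point in $\mathrm{col}(A)\otimes\mathrm{col}(B)$ that does so. In both cases the resulting data block lies in $U\otimes U^\perp$. Thus, for large $M$,
$$\mathrm{err}(A,B)\ge\frac\rho2\|X-X'\|\ge\frac{\varepsilon\rho}{4}\,\mathrm{OPT}.$$
Lemma 18 removes the weights. ∎

## Appendix F. Proof of Proposition 12

Put $g=ns_A\sigma^2/k$. Each entry of $A^TA$ is a sum of $n$ independent terms bounded by $M_{\max}^2$. A diagonal entry has mean $g$ and variance at most $gM_{\max}^2$. An off-diagonal entry has mean zero and variance at most $g^2/n$.

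By Bernstein's inequality and a union bound, the following hold together with probability at least $1-1/k$:

- every diagonal entry of $A^TA$ is at least $3g/4$;
- every off-diagonal entry has magnitude at most $g/(4k)$;
- every column of $A$ has at most $2ns_A/k$ nonzero entries.

By diagonal dominance, $(A^TA)^{-1}$ has $\ell_\infty$ operator norm at most $2/g$. The projection $P=A(A^TA)^{-1}A^T$ therefore has $\ell_\infty$ operator norm at most
$$s_AM_{\max}\cdot\frac2g\cdot\frac{2ns_AM_{\max}}k=\frac{4s_AM_{\max}^2}{\sigma^2}.$$
Since $P$ is symmetric, the same bound holds on $\ell_1$, and by interpolation on every $\ell_p$. Eq. (1) completes the proof. ∎
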